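# A Geometric Criterion and a Sharp Inertial Threshold for Strong Convergence in Split Feasibility Problems and Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the weakly convergent CQ algorithm converges strongly in Hilbert spaces, and how much inertia can be added without changing the answer. For a consistent split feasibility problem, we give a condition on the approximate solution sets near one solution that is necessary and sufficient for strong convergence from every starting point in the constraint set. For constant step sizes not exceeding the reciprocal of the Lipschitz constant, the same condition governs the inertial CQ algorithm if the inertial parameters stay away from $1$, are those of FISTA, or equal $n/(n+\alpha)$ with $\alpha>2$. For solvable composite convex minimization problems, the corresponding range is $\alpha>3$. Both thresholds are sharp. In particular, there is an even smooth convex function on which the gradient method always converges strongly, while Nesterov's method, from a suitable starting point, converges only weakly. As applications, we obtain tests for the condition and a short proof of a counterexample of Hundal's type.

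## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and a nonzero bounded linear operator $A:H_1\to H_2$. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Omega=\{x\in C: Ax\in Q\}. \tag{1}$$
It is called consistent if $\Omega\neq\emptyset$. The function $f(x)=\frac12 d(Ax,Q)^2$ is convex, and its gradient $A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz. Byrne's CQ algorithm [2] is
$$x_{n+1}=P_C(x_n-\lambda\nabla f(x_n)),\qquad 0<\lambda<2/\|A\|^2. \tag{2}$$
For a consistent problem it converges weakly, but Hundal's example [4] shows that it need not converge strongly; see Xu [3].

The same gap occurs throughout convex minimization. Bruck [5] proved that subgradient flows converge weakly when a minimizer exists, and strongly when the function is even. Baillon [6] and Güler [7] gave counterexamples to strong convergence for the flow and for the proximal point algorithm. The classical sufficient conditions, such as symmetry, compactness, or an interior solution, are not necessary.

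In 2020, Rezapour, Wang, and Zakeri [8] studied extragradient methods for the SFP together with equilibrium and fixed point problems. They state strong convergence for a scheme with an anchor and weak convergence for two schemes without one. If the regularization, the averaging, and the additional mappings are removed, and the step size is constant, their last scheme becomes
$$\begin{cases}v_n=x_n+\varepsilon_n(x_n-x_{n-1}),\\ z_n=P_C(v_n-\lambda\nabla f(v_n)),\\ x_{n+1}=P_C(v_n-\lambda\nabla f(z_n)).\end{cases}\tag{3}$$
They assume $\sup_n\varepsilon_n<1$ and $\sum_n\varepsilon_n\|x_n-x_{n-1}\|<\infty$.

Accelerated methods use much larger inertia. For the SFP they read
$$v_n=x_n+\varepsilon_n(x_n-x_{n-1}),\qquad x_{n+1}=P_C(v_n-\lambda\nabla f(v_n)),\tag{4}$$
with $n(1-\varepsilon_n)\to\alpha$. Nesterov's method [9] and FISTA [10] have $\alpha=3$, their parameters being
$$\theta_1=1,\qquad \theta_{n+1}=\frac{1+\sqrt{1+4\theta_n^2}}2,\qquad \varepsilon_n=\frac{\theta_n-1}{\theta_{n+1}}.\tag{5}$$
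Weak convergence is proved in [11] for $\alpha>3$, and convergence of the iterates for $\alpha=3$ in [12, 13]. For the continuous model with $\alpha>3$, Attouch et al. [14] obtained strong convergence for even functions and in some other special cases. Bartz et al. [15] proved that FISTA converges strongly for convex quadratic problems with an affine constraint. On the other hand, [16] gives a problem on which FISTA converges only weakly. That example also defeats the method without inertia.

Two questions arise from these works. For which problems is the convergence strong, and does inertia affect the answer? Put $C_\delta=\{x\in C:d(Ax,Q)\le\delta\}$ and fix $u\in\Omega$. We call the SFP *complete* if every bounded sequence satisfying $z_n\in C_{\delta_n}$, $0<\delta_n\to0$, and
$$\sum_n\sup\{\langle z_n-z_{n+1},y-u\rangle: y\in C_{\delta_n},\ \|y-u\|\le1\}<\infty\tag{6}$$
converges in norm. This condition involves no algorithm. We prove the following for consistent problems.

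1. Algorithm (2) converges strongly from every point of $C$ if and only if the SFP is complete.
2. The same holds for (4) with $\lambda\le1/\|A\|^2$ and for (3) with $\lambda\le1/(2\|A\|^2)$, provided that $\varepsilon_n\in[0,1)$ and either $\sup_n\varepsilon_n<1$ or $n(1-\varepsilon_n)\to\alpha\in(2,\infty)$. No summability is assumed. For general solvable convex problems, the range of $\alpha$ becomes $(3,\infty)$.
3. The equivalence fails at $\alpha=2$ and $\alpha=3$, respectively, even for symmetric objective functions.

The closest earlier results are the equivalence theorems of Passty [17] and Güler [7], which compare the proximal point algorithm with the flow, and the theory of almost-orbits in [18]. Those results compare two evolutions. To our knowledge, they give neither a criterion in terms of sublevel sets nor an equivalence for accelerated methods. The sum (6) was suggested by minimizing the Brezis–Ekeland functional [19] over changes of time. We also use the weights of Attouch and Cabot [20]. The exponent $1+2/p$ below appears in the convergence rates of Aujol et al. [21], and Gaussian kernels are used in the counterexamples of Bauschke and Tung [22]. Fixed point and equilibrium constraints that do not come from convex minimization are not treated here.

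## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $\Phi:H\to[0,+\infty]$ is convex and lower semicontinuous, with $\Gamma=\Phi^{-1}(0)\ne\emptyset$. Its domain is denoted by $D$. Every solvable convex minimization problem with a proper lower semicontinuous objective has this form after subtraction of the optimal value.

For a consistent SFP we take $\Phi=f+\iota_C$, where $\iota_C$ is the indicator function of $C$. Then $\Gamma=\Omega$, $D=C$, and $\Phi^{1/2}$ is convex. Standard facts on subdifferentials, proximal mappings, and Moreau envelopes can be found in [23].

For $u\in\Gamma$, $r\ge0$, and $v\in H$, put
$$h_r^u(v)=\sup\{\langle v,y-u\rangle:\Phi(y)\le r,\ \|y-u\|\le1\}.\tag{7}$$
This function is sublinear in $v$, nondecreasing in $r$, and satisfies $0\le h^u_r(v)\le\|v\|$. Testing it with $u+(y-u)/M$ gives
$$\langle v,y-u\rangle\le M h_r^u(v)\quad\text{if } M\ge1,\ \Phi(y)\le Mr,\ \|y-u\|\le M.\tag{8}$$

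**Definition 1.** A bounded sequence $\{z_n\}$ is a *chain* with *levels* $\{r_n\}$ if $0<r_n\to0$, $\Phi(z_n)\le r_n$, and, for some $u\in\Gamma$,
$$\sum_n h^u_{r_n}(z_n-z_{n+1})<\infty.\tag{9}$$
The function $\Phi$ is *complete* if every chain converges strongly.

For the SFP, this is the condition stated in Section 1. Multiplying $\Phi$ by a positive constant does not affect completeness.

**Lemma 1** (Opial; see [23]). *Suppose that $\lim_n\|z_n-u\|$ exists for every $u\in\Gamma$ and that all weak sequential cluster points of $\{z_n\}$ lie in $\Gamma$. Then $\{z_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.** *Let $\{z_n\}$ be a chain. Then:*

(i) *(9) holds for every $u\in\Gamma$;*

(ii) *$\lim_n\|z_n-u\|$ exists for every $u\in\Gamma$, and $\{z_n\}$ converges weakly to a point of $\Gamma$;*

(iii) *$\{u+\theta(z_n-u)\}$ is a chain for all $u\in\Gamma$ and $\theta\in(0,1]$.*

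*Proof.* For $u,u'\in\Gamma$, (8) gives
$$h_r^{u'}(v)\le(1+\|u-u'\|)h_r^u(v)+\langle v,u-u'\rangle .$$
With $v=z_n-z_{n+1}$, the last terms telescope and have bounded partial sums. This proves (i).

Write $h_n=h^u_{r_n}(z_n-z_{n+1})$ and take $M\ge\max\{1,\sup_n\|z_n-u\|\}$. By (8),
$$\|z_n-u\|^2-\|z_{n+1}-u\|^2\le2\langle z_n-z_{n+1},z_n-u\rangle\le2Mh_n .$$
Thus $\|z_n-u\|^2+2M\sum_{k<n}h_k$ is nondecreasing and bounded. Weak cluster points lie in $\Gamma$ by weak lower semicontinuity, so Lemma 1 gives (ii). Part (iii) follows from (i) and convexity, with the same levels. □

**Definition 2.** A mapping $U:H\to H$ is a *descent mapping* for $\Phi$ if there is $\lambda>0$ such that
$$\lambda\Phi(Uv)+\tfrac12\|Uv-y\|^2\le\lambda\Phi(y)+\tfrac12\|v-y\|^2,\qquad\forall v,y\in H.\tag{10}$$

**Lemma 3** (for (i), see also [10]). *Let $\Phi=f+\psi$, where $f$ is convex with $L$-Lipschitz gradient and $\psi$ is proper, convex, and lower semicontinuous. For $\lambda>0$, the following are descent mappings:*

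(i) *$U_1v=\operatorname{prox}_{\lambda\psi}(v-\lambda\nabla f(v))$, if $\lambda L\le1$;*

(ii) *$U_2v=\operatorname{prox}_{\lambda\psi}(v-\lambda\nabla f(U_1v))$, if $\lambda L\le1/2$.*

*Proof.* For $z\in H$, the point $x=\operatorname{prox}_{\lambda\psi}(v-\lambda\nabla f(z))$ minimizes the $1$-strongly convex function
$$y\mapsto\lambda[\psi(y)+f(z)+\langle\nabla f(z),y-z\rangle]+\tfrac12\|y-v\|^2.$$
The convexity and smoothness of $f$ therefore give
$$\lambda\Phi(x)+\tfrac12\|x-y\|^2\le\lambda\Phi(y)+\tfrac12\|v-y\|^2+\tfrac{\lambda L}2\|x-z\|^2-\tfrac12\|x-v\|^2.\tag{11}$$
For (i), take $z=v$. For (ii), take $z=U_1v$. Then $\|x-z\|\le\frac12\|z-v\|\le\frac12\|z-x\|+\frac12\|x-v\|$, so that $\|x-z\|\le\|x-v\|$. □

For $\{\varepsilon_n\}\subset[0,1)$, define
$$t_n=1+\sum_{k>n}\varepsilon_{n+1}\cdots\varepsilon_k,\qquad T_n=t_0+\dots+t_n.\tag{12}$$
When these numbers are finite, $t_n=1+\varepsilon_{n+1}t_{n+1}$.

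**Definition 3.** Let $p\ge1$. A sequence $\{\varepsilon_n\}\subset[0,1)$ is *$p$-admissible* if all $t_n$ are finite and
$$\frac{t_n}{T_n}\to0,\qquad\liminf_{n\to\infty}\frac{(1-\varepsilon_n^2)T_n}{t_n+1}>1+\frac2p.\tag{13}$$

**Lemma 4.** *A sequence $\{\varepsilon_n\}\subset[0,1)$ is $p$-admissible if $\sup_n\varepsilon_n<1$, or if $n(1-\varepsilon_n)\to\alpha\in(1+2/p,\infty)$.*

*Proof.* In the first case, $\{t_n\}$ is bounded and $T_n\to\infty$.

For the second case, consider first $\varepsilon_k=1-a/k$ with $a>1$ and $k$ large. The numbers $n/(a-1)$ satisfy the recurrence for $t_n$, and $k\,\varepsilon_{n+1}\cdots\varepsilon_k\to0$ as $k\to\infty$. Hence $t_n=n/(a-1)$ for large $n$. Comparison with such sequences, for $a$ on either side of $\alpha$, gives $t_n\sim n/(\alpha-1)$ in general. Thus $T_n\sim nt_n/2$, and the second quotient in (13) tends to $\alpha$. □

**Remark 1.** The sequence $\varepsilon_n=n/(n+\alpha)$ satisfies
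$$\varepsilon_n=1-\frac\alpha n+O(n^{-3/2}),\qquad\varepsilon_{n+1}-\varepsilon_n=O(n^{-2}).\tag{14}$$
So does (5), with $\alpha=3$. Indeed, $\theta_{n+1}=\theta_n+\frac12+O(1/n)$, whence $\theta_n=n/2+O(\log n)$ and $1-\varepsilon_n=3/(2\theta_{n+1})+O(n^{-2})$.

Our examples use the curve $w(s)=(2/\pi)^{1/4}e^{-(\,\cdot\,-s)^2}$ in $L^2(\mathbb R)$. Its first two derivatives are bounded, and
$$\langle w(s),w(t)\rangle=e^{-(s-t)^2/2},\qquad w(s)\rightharpoonup0\quad(s\to\infty).\tag{15}$$

## 3. Weak and Strong Convergence Results

We begin with the criterion, stated for an arbitrary method that satisfies two estimates.

**Theorem 1.** *Assume that a method assigns to each $x_0\in D$ a sequence $\{x_n\}_{n\ge0}$ and numbers $0<r_n\to0$ with $\Phi(x_n)\le r_n$. Let $\eta\in(0,1]$ and $K\ge0$ be independent of $x_0$. Suppose that, for every $u\in\Gamma$, the number $E=\frac12\|x_0-u\|^2+K\Phi(x_0)$ satisfies:*

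(a) *$\frac12\|x_n-u\|^2\le E$ for all $n$;*

(b) *$\sum_n\sup\{\langle x_n-x_{n+1},y-u\rangle:\Phi(y)\le\eta r_n\}\le E$.*

*Then each $\{x_n\}$ is a chain and converges weakly to a point of $\Gamma$. Moreover, the following are equivalent:*

(i) *$\Phi$ is complete;*

(ii) *$\{x_n\}$ converges strongly for every $x_0\in D$;*

(iii) *$\{x_n\}$ converges strongly for every $x_0\in D$ in some neighborhood of some point of $\Gamma$.*

*Proof.* By (8), $h^u_{r}\le\eta^{-1}h^u_{\eta r}$. Hence (a) and (b) show that $\{x_n\}$ is a chain. Lemma 2 gives weak convergence, and (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) follows.

Assume (iii), and suppose that a chain $\{z_j\}$ with levels $\{\rho_j\}$ does not converge strongly. By Lemma 2(iii), we may assume that it lies in the neighborhood given by (iii). Translate its weak limit, which belongs to $\Gamma$, to the origin. Then $z_j\rightharpoonup0$ and $\|z_j\|\to R>0$.

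Fix $N$ and run the method from $x_0=z_N$. By (a), there is $M\ge1/\eta$, independent of $N$, with $\|x_n\|\le M$ for all $n$. Starting from $(n,j)=(0,N)$, we advance one index at a time.

- If $\rho_j\le\eta r_n$, replace $n$ by $n+1$. Since $\Phi(z_j)\le\eta r_n$, this lowers $\langle x_n,z_j\rangle$ by at most the $n$th term of the series in (b), with $u=0$.
- If $\rho_j>\eta r_n$, replace $j$ by $j+1$. Since $\Phi(x_n)\le M\rho_j$, (8) shows that this lowers $\langle x_n,z_j\rangle$ by at most $Mh^0_{\rho_j}(z_j-z_{j+1})$.

Both sequences of levels are positive and tend to zero, so both indices tend to infinity. At every pair visited,
$$\langle x_n,z_j\rangle\ge\tfrac12\|z_N\|^2-K\rho_N-M\sum_{i\ge N}h^0_{\rho_i}(z_i-z_{i+1}).\tag{16}$$
Choose $N$ so large that the right side exceeds $R^2/4$. By (iii), $\{x_n\}$ converges strongly, so the left side tends to zero along the visited pairs. This contradiction proves (i). □

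Next, we verify the two estimates for inertial methods.

**Theorem 2.** *Let $U$ be a descent mapping for $\Phi$, and let $\{x_n\}$ be generated by*
$$\begin{cases}x_{-1}=x_0\in D,\\ v_n=x_n+\varepsilon_n(x_n-x_{n-1}),\\ x_{n+1}=Uv_n,\qquad\forall n\ge0.\end{cases}\tag{17}$$
*Suppose that, for some $p\ge1$:*

(a) *$\Phi^{1/p}$ is convex;*

(b) *$\{\varepsilon_n\}$ is $p$-admissible.*

*Then all conclusions of Theorem 1 hold. In particular, $\{x_n\}$ converges weakly to a point of $\Gamma$, and it converges strongly for every $x_0\in D$ if and only if $\Phi$ is complete.*

*Proof.* After replacing $\Phi$ by $\lambda\Phi$, we may assume that $\lambda=1$ in (10).

We first fix the constants. Choose $\zeta>0$ so small that $q=p-2\zeta$ is positive and its product with the lower limit in (13) exceeds $p+2$. Choose $\beta,\eta\in(0,1)$ with
$$\frac{1-(1-\beta)^p}{\beta}\ge p-\frac\zeta2,\qquad p\eta^{1/p}\le\frac\zeta2 .$$
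By (13) and $\varepsilon_n<1$, there is $K\ge0$ such that the numbers $\Theta_{-1}=K$ and $\Theta_n=K+qT_n$ satisfy
$$(1-\varepsilon_n^2)\Theta_n\ge(p+2)(t_n+1),\qquad\Theta_n\ge t_n/\beta,\qquad\forall n\ge0.\tag{18}$$
These constants depend only on $p$ and $\{\varepsilon_n\}$.

Fix $u\in\Gamma$ and translate it to the origin. Put
$$d_n=x_n-x_{n-1},\qquad g_n=v_n-x_{n+1}=\varepsilon_nd_n-d_{n+1},\qquad W_n=\Phi(x_n)+\tfrac12\|d_n\|^2 .$$
By (10), the function $y\mapsto\Phi(x_{n+1})+\frac12\|x_{n+1}-y\|^2-\frac12\|v_n-y\|^2$ is an affine minorant of $\Phi$ with gradient $g_n$. Let $\omega_n\ge0$ be the gap between $\Phi$ and this minorant at $x_n$. Then
$$\begin{aligned}\Phi(y)&\ge\Phi(x_n)+\langle g_n,y-x_n\rangle-\omega_n,\qquad\forall y\in H,\\ W_n-W_{n+1}&=\omega_n+\tfrac12(1-\varepsilon_n^2)\|d_n\|^2 .\end{aligned}\tag{19}$$
In particular, $\{W_n\}$ is nonincreasing. Define
$$\sigma_n(v)=\sup\{\langle v,y\rangle:\Phi(y)\le\eta W_n\}.$$
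These functions are nonnegative and sublinear, and $\sigma_{n+1}\le\sigma_n$.

Let $\Phi(y)\le\eta W_n$. Set $a=(1-\beta)\Phi(x_n)^{1/p}$ and $b=\beta(\eta W_n)^{1/p}$, so that $a+b\le W_n^{1/p}$. Condition (a) and the mean value theorem give
$$\Phi((1-\beta)x_n+\beta y)\le(a+b)^p\le(1-\beta)^p\Phi(x_n)+p\beta\eta^{1/p}W_n .$$
Applying the first line of (19) at $(1-\beta)x_n+\beta y$ and dividing by $\beta$, we get
$$\langle g_n,y-x_n\rangle\le-p\Phi(x_n)+\zeta W_n+\omega_n/\beta .$$
Since $\Phi(x_n)=W_n-\frac12\|d_n\|^2$, taking the supremum over $y$ yields
$$\sigma_n(g_n)+\zeta W_n\le\langle g_n,x_n\rangle+\tfrac p2\|d_n\|^2-qW_n+\omega_n/\beta .\tag{20}$$

Put $\xi_n=\frac12\|x_n\|^2$ and $Z_n=\xi_n-\frac12\|d_n\|^2+\varepsilon_nt_n\langle d_n,x_{n-1}\rangle$. The recurrence for $t_n$ gives
$$Z_{n+1}=\xi_n+t_n\langle d_{n+1},x_n\rangle,\qquad t_n\langle g_n,x_n\rangle=Z_n-Z_{n+1}+\left(\varepsilon_nt_n+\tfrac12\right)\|d_n\|^2.\tag{21}$$
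Also, by (18) and (19),
$$\Theta_{n-1}W_n-\Theta_nW_{n+1}\ge-qt_nW_n+\frac{t_n\omega_n}\beta+\frac{p+2}2(t_n+1)\|d_n\|^2 .$$
Let $E_n=Z_n+\Theta_{n-1}W_n$, so that $E_0=\frac12\|x_0\|^2+K\Phi(x_0)$. Multiplying (20) by $t_n$ and using the last two displays, we obtain
$$t_n\big(\sigma_n(g_n)+\zeta W_n\big)\le E_n-E_{n+1}.\tag{22}$$
Thus $\{E_n\}$ is nonincreasing.

We have $\langle d_{n+1},x_n\rangle=\xi_{n+1}-\xi_n-\frac12\|d_{n+1}\|^2$ and $\Theta_n\ge t_n$. Hence (21) implies $E_{n+1}\ge\xi_n+t_n(\xi_{n+1}-\xi_n)$, that is,
$$\xi_{n+1}\le\left(1-\frac1{t_n}\right)\xi_n+\frac{E_{n+1}}{t_n}.\tag{23}$$
By induction, $\xi_n\le E_0$. This is condition (a) of Theorem 1.

For $m\ge N$, (23) also gives
$$\xi_{m+1}-E_N\le(\xi_N-E_N)\prod_{n=N}^m\left(1-\frac1{t_n}\right)=(\xi_N-E_N)\frac{\varepsilon_{N+1}\cdots\varepsilon_{m+1}t_{m+1}}{t_N}.$$
The last numerator is a tail of the series defining $t_N$, so it tends to zero as $m\to\infty$. Therefore $E_N\ge0$ for every $N$. Summing (22), we find that $W_n\to0$ and $\sum_nt_n\sigma_n(g_n)\le E_0$.

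Finally,
$$x_n-x_{n+1}=\sum_{k=0}^n\varepsilon_{k+1}\cdots\varepsilon_n\,g_k,$$
where an empty product equals $1$. By sublinearity and $\sigma_n\le\sigma_k$ for $k\le n$,
$$\sum_n\sigma_n(x_n-x_{n+1})\le\sum_kt_k\sigma_k(g_k)\le E_0 .$$
This is condition (b) of Theorem 1 with $r_n=W_n$. If some $W_n$ vanishes, the sequence stays at a point of $\Gamma$ from that index on, and we use the levels $1/(n+1)$ there. Theorem 1 now applies. □

The third theorem shows that the number $1+2/p$ cannot be lowered or reached.

**Theorem 3.** *Let $p\ge1$ and $1<\alpha\le1+2/p$. Suppose that $\{\varepsilon_n\}\subset[0,1)$ satisfies:*

(a) *$\varepsilon_n>0$ for all $n\ge2$;*

(b) *the two relations in (14).*

*Then there is an even, convex, Lipschitz function $\varphi\ge0$ on $H=L^2(\mathbb R)\times\mathbb R$, with $\varphi(0)=0$, that has the following property. For $\Phi=\varphi^p/p$, $U=\operatorname{prox}_\Phi$, and a suitable $x_0$, the sequence (17) satisfies $x_n\rightharpoonup0$ and $\|x_n\|\to1$.*

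*Proof.* We may assume that $\varepsilon_1>0$. Otherwise, apply the result to $\{\varepsilon_{n+1}\}$, call the resulting starting point $x_1$, and choose $x_0\in x_1+\partial\Phi(x_1)$.

We first construct the sequence from a large index $N$ onward. In Steps 1–3, the symbols $o$ and $O$ refer to $N\to\infty$. They are uniform in all indices at least $N$ and in the real variable $t$.

*Step 1: the points.* Put $\gamma_n=1-\varepsilon_n$ and define, for $n\ge N$,
$$\delta_N=N^{-2/3},\qquad\kappa_n=\frac{\gamma_n+3\delta_n^2}\alpha,\qquad\delta_{n+1}=(1-\kappa_n)\delta_n,\qquad q_n=\frac{\kappa_n}{\delta_n}.\tag{24}$$
For large $N$, we have $0<\kappa_n<1/2$. By (14),
$$\delta_n\le\delta_N\exp\Big(-\sum_{k=N}^{n-1}\gamma_k/\alpha\Big)=(1+o(1))N^{1/3}/n.$$
Hence $\sum_{n\ge N}(\delta_n^2+\kappa_n^2)=o(1)$, and taking logarithms in (24) gives $\delta_n=(1+o(1))N^{1/3}/n$. In particular, $\delta_n=o(1)$ and $1/n=o(\delta_n)$. Using (14) again, we obtain
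$$\gamma_n+\delta_n^2=O(\kappa_n),\quad\kappa_n=o(\delta_n),\quad\kappa_{n+1}-\kappa_n=o(\delta_n^2),\quad q_{n+1}-q_n=o(\delta_n).\tag{25}$$

Let $s_{N-1}=0$, $s_n=s_{n-1}+\delta_n$, and $y_n=w(s_n)$. Since $\sum\delta_n=\infty$, we have $\|y_n\|=1$ and $y_n\rightharpoonup0$. For $n>N$, put
$$g_n=y_{n-1}+\varepsilon_{n-1}(y_{n-1}-y_{n-2})-y_n,\qquad\mu_n=\langle g_n,y_n\rangle .$$
Taylor's formula for $w$ at $s_{n-1}$ and (25) show that $\|g_n\|=O(\delta_n^2)$. Our aim is to make $g_n$ a subgradient at $y_n$.

*Step 2: an estimate along the curve.* Fix $n>N$. Write $a=\delta_{n-1}$, $b=\delta_n$, $c=a+b$, and $\varepsilon=\varepsilon_{n-1}$. By (15), $\langle g_n,w(s_n+t)\rangle=e^{-t^2/2}P(t)$, where
$$P(t)=(1+\varepsilon)e^{-bt-b^2/2}-\varepsilon e^{-ct-c^2/2}-1.$$
Expanding and using (24) and (25), we get
$$\begin{aligned}\mu_n=P(0)&=\tfrac12\big(\varepsilon c^2-(1+\varepsilon)b^2\big)+O(a^4)=\delta_n^2(1+O(\kappa_n)),\\ P'(0)&=\varepsilon a-b-3a^3+o(a^3)=-(\alpha-1)\kappa_{n-1}a+o(a^3).\end{aligned}\tag{26}$$
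Consequently,
$$\nu_n:=P'(0)/P(0)=-(\alpha-1)q_n+o(\delta_n)=o(1).\tag{27}$$

The inequality $|e^{rt}-1|\le|r|e^{|t|}$, valid for $|r|\le1$, shows that $P''(t)/P(0)=-2+o(1)e^{|t|}$. Taylor's formula then gives $P(t)/P(0)=1+\nu_nt-t^2+o(1)t^2e^{|t|}$, and hence
$$e^{-\nu_nt}P(t)/P(0)=1-t^2+o(1)t^2e^{2|t|}.$$
The quotient $(e^{3t^2/8}-|1-t^2|)/(t^2e^{2|t|})$ is positive for $t\ne0$, because $e^{3t^2/8}>\max\{1,t^2\}$. It tends to $11/8$ at zero and to infinity at infinity, so its infimum is positive. Thus, for large $N$,
$$|\langle g_n,w(s_n+t)\rangle|\le\mu_n\exp(\nu_nt-t^2/8),\qquad\forall t\in\mathbb R.\tag{28}$$

*Step 3: the convex function.* For a fixed positive integer $J$, (25) gives $\delta_{n+J}^2=\delta_n^2(1-(2J+o(1))\kappa_n)$. By (26), we can choose $J$, independently of $N$, so that $\delta_{n+J}^2\le\mu_n$ for all large $N$ and all $n>N$. Define
$$\vartheta=\frac{p(\alpha-1)}2,\qquad\varphi_n=(\vartheta\delta_{n+J}^2)^{1/p},\qquad\vartheta_n=\frac{\varphi_n^p}{\mu_n}.$$
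The hypothesis on $\alpha$ says exactly that $0<\vartheta\le1$. Therefore $0<\vartheta_n\le1$ and $\vartheta_n=\vartheta+O(\kappa_n)$. Moreover,
$$\log\frac{\varphi_j}{\varphi_{j-1}}=\frac2p\log(1-\kappa_{j+J-1})=-\frac2p\big(q_j+o(\delta_j)\big)(s_j-s_{j-1}).$$

Let $m,n>N$ be distinct and put $t=s_m-s_n$. If $\min\{m,n\}<j\le\max\{m,n\}$, then $\delta_j\le|t|$ and, by (25), $q_j-q_n=o(1)|t|$. Summation gives $\log(\varphi_m/\varphi_n)=-\frac2pq_nt+o(1)t^2$. Since $\delta_n\le2|t|$, it follows from (27) that
$$\vartheta_n\log(\varphi_m/\varphi_n)=\nu_nt+o(1)t^2\ge\nu_nt-t^2/8$$
for large $N$. Fix such an $N$. By (28) and the weighted arithmetic–geometric mean inequality,
$$|\langle g_n,y_m\rangle|\le\mu_n(\varphi_m/\varphi_n)^{\vartheta_n}\le\mu_n+\varphi_n^{p-1}(\varphi_m-\varphi_n).\tag{29}$$
For $m=n$, (29) holds with equality.

On $L^2(\mathbb R)$, define
$$\phi(y)=\max\Big\{0,\ \sup_{n>N}\big[\varphi_n+\varphi_n^{1-p}(|\langle g_n,y\rangle|-\mu_n)\big]\Big\}.$$
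This function is even and convex. It vanishes at zero because $\varphi_n^p\le\mu_n$, and it is Lipschitz because $\varphi_n^{1-p}\|g_n\|=O(\varphi_n)$. By (29), $\phi(y_n)=\varphi_n$ and $\varphi_n^{1-p}g_n\in\partial\phi(y_n)$. Thus $\Psi=\phi^p/p$ satisfies
$$y_n+\varepsilon_n(y_n-y_{n-1})-y_{n+1}\in\partial\Psi(y_{n+1})\tag{30}$$
for all $n\ge N$.

*Step 4: the initial steps.* The function $\Psi$ is continuous and convex, so it has a subgradient at every point. Since $\varepsilon_n>0$, we can solve (30) backward for $y_{N-2},\dots,y_0$. Then (30) holds for all $n\ge1$. It remains to arrange that the method starts at rest, and we use the extra coordinate for this.

Let $\pi_0=1$ and $\pi_k=\varepsilon_1\cdots\varepsilon_k$. Since $\alpha>1$, the series $\sum\pi_k$ converges. For $M>0$, put
$$\chi_n=M\sum_{k\ge n}\pi_k,\qquad x_n=(y_n,\chi_n).$$
Then $\chi_n\downarrow0$, $\chi_0-\chi_1=M$, and $\chi_{n+1}=\chi_n+\varepsilon_n(\chi_n-\chi_{n-1})$ for $n\ge1$. Let $B=\phi(y_1)+1$ and
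$$\ell(x)=B+B^{1-p}\langle x_0-x_1,x-x_1\rangle .$$
If $x=0$, or $x=\pm x_n$ with $n\ge2$, then
$$\langle x_0-x_1,x-x_1\rangle\le2\|y_0-y_1\|\sup_k\|y_k\|-\varepsilon_1M^2 .$$
Choose $M$ so large that $\ell\le0$ at all these points. Then also $\ell(-x_1)=2\ell(0)-B<0$.

For $x=(y,\chi)$, define $\varphi(x)=\max\{\phi(y),\ell(x),\ell(-x)\}$. This function is nonnegative, even, convex, and Lipschitz, and $\varphi(0)=0$. Since $\varphi(x_1)=\ell(x_1)=B$, we have $x_0-x_1\in\partial\Phi(x_1)$, that is, $x_1=Ux_0$. For $n\ge2$ we have $\varphi(x_n)=\phi(y_n)$, and hence $\partial\Psi(y_n)\times\{0\}\subset\partial\Phi(x_n)$. By (30), $\{x_n\}$ is therefore the sequence (17). Finally, $x_n\rightharpoonup0$ and $\|x_n\|\to1$. □

## 4. Applications

We first give two tests for completeness.

**Theorem 4.** (i) *Let $\Phi_1,\Phi_2$ satisfy the standing assumptions and have a common zero $u$. If $c^{-1}\Phi_1\le\Phi_2\le c\Phi_1$ near $u$ for some $c\ge1$, then $\Phi_1$ is complete if and only if $\Phi_2$ is.*

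(ii) *Suppose that, whenever $z_n\rightharpoonup u$, $\Phi(z_n)\to0$, and $\lim_n\|z_n-u\|>0$, there is a bounded sequence $\{y_n\}$ with*
$$\Phi(y_n)=O(\Phi(z_n)),\qquad\liminf_n\langle z_n-u,y_n\rangle<0.$$
*Then $\Phi$ is complete.*

*Proof.* (i) Let the comparison hold on the closed ball of radius $\rho\le1$ about $u$. Take a chain for $\Phi_1$, with levels $r_n$, that does not converge strongly. By Lemma 2(iii), we may assume that it lies in this ball. If $\Phi_2(y)\le cr_n$ and $\|y-u\|\le1$, then $\Phi_1(u+\rho(y-u))\le c^2r_n$. By (8), the same sequence is a chain for $\Phi_2$ with levels $cr_n$. The argument is symmetric in the two functions.

(ii) Suppose that a chain $\{z_n\}$ does not converge strongly, and translate its weak limit to zero. There are infinitely many $m$ with $r_m=\min_{k\le m}r_k$. Apply the hypothesis along these indices, and pass to a subsequence with $y_m\rightharpoonup y$ and $\langle z_m,y_m\rangle\to-a<0$. By (8), there is $M$ such that
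$$\langle z_n-z_m,y_m\rangle\le M\sum_{k\ge n}h^0_{r_k}(z_k-z_{k+1}),\qquad n\le m.$$
Letting $m\to\infty$ and then $n\to\infty$ gives $a\le0$, a contradiction. □

**Corollary 1.** *The function $\Phi$ is complete in each of the following cases:*

(i) *for some $r>0$, the bounded subsets of $\{\Phi\le r\}$ are relatively compact;*

(ii) *there are $u_0\in\Gamma$ and $c\ge1$ such that $\Phi(u_0-v/c)\le c\,\Phi(u_0+v)$ for all $v$ near zero.*

*Case (ii) includes even functions and functions for which $\Gamma$ has an interior point.*

*Proof.* In case (i), the hypothesis of Theorem 4(ii) is vacuous. In case (ii), take $y_n=u_0-\theta(z_n-u_0)/c$ with a small $\theta>0$. Then $\Phi(y_n)\le c\,\Phi(z_n)$ and $\langle z_n-u,y_n\rangle\to-(\theta/c)\lim_n\|z_n-u\|^2$. □

We now return to the SFP.

**Theorem 5.** *Let the SFP be consistent, and let $x_{-1}=x_0\in C$. Fix any one of the following methods:*

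(a) *algorithm (4), with $0<\lambda\le1/\|A\|^2$ and $2$-admissible $\{\varepsilon_n\}$;*

(b) *algorithm (3), with $0<\lambda\le1/(2\|A\|^2)$ and $2$-admissible $\{\varepsilon_n\}$;*

(c) *$x_{n+1}=P_C(x_n-\lambda_n\nabla f(x_n))$, with any step size rule that satisfies $\lambda_n\ge\theta$ and $\lambda_n\|\nabla f(x_n)\|^2\le4(1-\theta)f(x_n)$ for a fixed $\theta\in(0,1)$.*

*Then $\{x_n\}$ converges weakly to a point of $\Omega$. It converges strongly for every $x_0\in C$ if and only if the SFP is complete.*

*Proof.* Cases (a) and (b) follow from Lemma 3 and Theorem 2 with $p=2$.

For (c), put $\varrho(x)=d(Ax,Q)$. The convexity of $\varrho$ gives $\langle\nabla f(x),y-x\rangle\le\varrho(x)(\varrho(y)-\varrho(x))$. Hence, for $y\in C$,
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\lambda_n\varrho(x_n)\big(\varrho(y)-\theta\varrho(x_n)\big).$$
Taking $y=u\in\Omega$ shows that $\|x_n-u\|$ is nonincreasing and $f(x_n)\to0$. If $y\in C$ and $f(y)\le\theta^2f(x_n)$, the same inequality gives
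$$\langle x_n-x_{n+1},y-u\rangle\le\tfrac12\|x_n-u\|^2-\tfrac12\|x_{n+1}-u\|^2 .$$
Theorem 1 applies with $r_n=f(x_n)$, $\eta=\theta^2$, and $K=0$. Vanishing levels are handled as in the proof of Theorem 2. □

Case (a) contains FISTA, by Lemma 4. Case (c) contains (2) for all $\lambda\in(0,2/\|A\|^2)$, since $\|\nabla f\|^2\le2\|A\|^2f$. It also contains the self-adaptive rule $\lambda_n=\rho f(x_n)/\|\nabla f(x_n)\|^2$, $0<\rho<4$, of López et al. [24].

To show that all these methods fail on a given problem, it now suffices to exhibit one chain that does not converge in norm.

**Example 1.** For $j\ge1$, let $s_j=\sum_{1\le i<j}1/i$, $w_j=w(s_j)$, and $\delta_j=3\cdot2^{-j}$. The function
$$\phi(y)=\sup_j2^{-j}j^2\langle w_j-w_{j+1},y\rangle$$
is continuous and sublinear on $L^2(\mathbb R)$. By (15), $\langle w_j-w_{j+1},w_k\rangle$ is nonpositive for $j<k$ and at most $(i+1)/(jk)$ for $j=k+i$, $i\ge0$. Thus
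$$\phi(w_k)\le2^{-k}\sup_{i\ge0}2^{-i}(i+1)^2\le\delta_k.$$
Take $C=\{(y,t):\phi(y)\le t\}$, $A(y,t)=t$, and $Q=\{0\}$. Then $0\in\Omega$ and $z_j=(w_j,\delta_j)\in C_{\delta_j}$. Every $x\in C_{\delta_j}$ satisfies $\langle z_j-z_{j+1},x\rangle\le3j^{-2}+\delta_j^2$. Hence $\{z_j\}$ is a chain with $z_j\rightharpoonup0$ and $\|z_j\|\ge1$.

Each method in Theorem 5 therefore fails to converge strongly from some points arbitrarily close to any prescribed solution. For $\lambda=1$, (2) consists of alternating projections between a hyperplane and a cone. This recovers the phenomena found in [4, 16] without computing any iterate.

Finally, we determine the exact thresholds. Let $\mathcal S$ be the class of consistent SFPs, with $L=\|A\|^2$. Let $\mathcal M$ be the class of all solvable problems $\Phi=f+\psi$ as in Lemma 3, each given with a Lipschitz constant $L>0$. Consider (17) with $U=U_1$ and $\lambda=1/L$. We say that $\{\varepsilon_n\}$ *preserves the mode of convergence* on a class if, for each problem in the class, (17) converges strongly from all points of $D$ exactly when it does so without inertia.

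**Theorem 6.** (i) *For $\alpha>0$, the sequence $\varepsilon_n=n/(n+\alpha)$ preserves the mode of convergence on $\mathcal S$ if and only if $\alpha>2$, and on $\mathcal M$ if and only if $\alpha>3$.*

(ii) *The parameters (5) preserve the mode of convergence on $\mathcal S$ but not on $\mathcal M$. In fact, there is an even convex function with $1$-Lipschitz gradient on a separable Hilbert space for which the gradient method with step $1$ converges strongly from every point, while Nesterov's method with step $1$ converges only weakly from some point.*

*Proof.* The positive statements follow from Theorem 2 and Lemma 4, with $p=2$ for $\mathcal S$ and $p=1$ for $\mathcal M$.

For the negative statements with $\alpha>1$, apply Theorem 3 with the same values of $p$; its hypotheses hold by Remark 1. Let
$$f(x)=\min_y\left\{\frac{\varphi(y)^p}p+\frac12\|x-y\|^2\right\}.$$
This function is even and convex, $\nabla f$ is $1$-Lipschitz, and $I-\nabla f=\operatorname{prox}_{\varphi^p/p}$. Hence the inertial gradient method for $f$ produces the sequence of Theorem 3. On the other hand, $f$ is complete by Corollary 1, so the method without inertia always converges strongly. When $p=2$, we have $f(x)=\frac12d(Ax,Q)^2$ with $Ax=(x,0)$ and $Q=\{(y,t):\varphi(y)\le t\}$. With $C=H$, this is a problem in $\mathcal S$.

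For $\alpha\le1$, take $C=\mathbb R$, $A=I$, and $Q=(-\infty,0]$. Without inertia, the method stops after one step. With inertia and $x_0=1$, we get $x_1=0$ and
$$x_{n+1}-x_n=-\varepsilon_1\cdots\varepsilon_n\le-\frac1{n+1},$$
so the sequence diverges. □

**Remark 2.** At and below the thresholds, we have shown that completeness is not sufficient for strong convergence of the inertial method. Whether it remains necessary in that range is left open.
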